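\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\tail}{\overline{\Phi}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{\bf A Critical Width for On-Line Learning in ReLU Committee Machines due to Structural Data Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study on-line gradient descent in a committee of $K$ rectified linear units with fixed output weights $1/K$. The inputs are $N$-dimensional Gaussian vectors whose mean has length $a\sqrt N$, and each unit learns at rate $\eta/N$, with $0<\eta a^2<1$. The labels are bounded and noisy, have positive mean, and depend monotonically on one direction orthogonal to the bias. For widths of order $\log N$ we prove that there is a sharp transition at $K_c=\eta a^2\log N/I$, where $I$ is an explicit large deviation constant of the labels. Let $K/K_c\to\theta$, and let $T$ be the number of examples needed for the correlation between the network output and the teacher field to reach a given level in $(0,1)$. If $1<\theta<\infty$, then $T=N^{1+o(1)}$. If $0<\theta<1$, then $T=\exp[(C+o(1))(1-\theta)^2\log^2N]$, with $C$ explicit. In both cases at most $\max(1,\lfloor\theta\rfloor)$ units fire at all but $o(N)$ of the steps before $T$. Polynomial-time learning thus needs a diverging number of units, although it uses only a bounded number at a time.
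\end{abstract}

\tableofcontents

\section{Introduction}

The theory of on-line learning in two-layer networks rests on a simple picture. For centred inputs in dimension $N\to\infty$, a few order parameters obey deterministic equations on a time scale of $N$ examples \cite{BS,SS}. This picture has been made rigorous under regularity assumptions \cite{Goldt,BGJ}, and extended to networks of growing width \cite{Veiga}. In the mean-field normalisation \cite{MMN}, changing the width modifies the equations but leaves their time scale alone.

Real inputs are seldom centred. A mean of order one in each component creates a large eigenvalue of the input correlation matrix \cite{LKS}, to which linear on-line learning is fairly robust \cite{SB}. Rae, Heimel and Coolen \cite{RHC} studied such a structural bias in the non-linear perceptron. They found that the overlap $S$ between the weights and the bias changes by an amount of order one at each update, so that it remains random as $N\to\infty$. In their analysis $S$ quickly reaches a quasi-stationary distribution, and learning then proceeds on the usual time scale. Their fast variable is the starting point of this paper.

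For a rectified linear unit (ReLU), a very negative $S$ stops the unit from firing, and hence from being updated. There is a considerable literature on such `dying' units. Douglas and Yu \cite{DY} analyse an approximate mean dynamics for one unit with non-centred Gaussian inputs. Vardi, Yehudai and Shamir \cite{VYS} show that gradient descent can fail for one unit with a threshold. Cornacchia et al.\ \cite{CHNY} study the death of units under label noise, and Shvetsov et al.\ \cite{Shv} relate sparse activity to a drift of the weights. The closest mechanism to ours is that of Dufort-Labb\'e et al.\ \cite{DL}, who model a unit as a random walk absorbed in the inactive region. With Gaussian inputs, however, a silent unit always fires again eventually. We are not aware of a published result which determines how long learning then takes, or how many units are needed to make it fast.

Here we answer both questions for a committee machine with equal positive output weights and width of order $\log N$, trained on a noisy monotone teacher. We measure learning by the correlation between the student output and the teacher field, the analogue of the order parameter $\omega$ of \cite{RHC}. There is a critical width $K_c$, proportional to $\log N$. When $K/K_c\to\theta$, the learning time is
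\[
T=\begin{cases}
N^{1+o(1)}, & 1<\theta<\infty,\\[1mm]
\exp\Big[(1+o(1))\dfrac{\delta^2(1-\theta)^2}{2\kappa_0^2}\log^2N\Big], & 0<\theta<1 .
\end{cases}
\]
Here $\delta<1$ is the step size of $S$, and $\kappa_0$ is a constant determined by the labels. Theorem \ref{main} gives the full assumptions. An arbitrarily small relative change in width thus turns a nearly linear learning time into a superpolynomial one.

The formula has a simple explanation. Most units soon fall silent. A unit left on its own has to supply the whole mean output, so its $S$ rises to order $K$. From there $S$ returns to zero about once in $N^\theta$ updates. Learning requires of order $N$ updates, so for $\theta>1$ the unit is safe. For $\theta<1$ it returns to zero about $N^{1-\theta}$ times, and on each return it goes on to $-x$ with probability about $e^{-\kappa_0x/\delta}$. The deepest excursion therefore has $x\approx\delta(1-\theta)\log N/\kappa_0$, and it lasts about $e^{x^2/2}$ steps. As in Bouchaud's trap model \cite{Bou}, the deepest trap sets the total time.

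The main work is the upper bound on $T$. Several active units share the output, and can fall to zero together much more easily than one unit can. Silent units can also return at any time. We deal with both effects by showing that each long silence of the network has a good chance of being followed by a long solo run of one unit. For the scalar process governing a single unit we use classical tools: the Cram\'er--Lundberg exponent, exponential drift estimates \cite{Hajek}, and the idea of a quasi-potential \cite{FW}. All the estimates needed are proved below.

\section{Definitions}

An input is $\xi=A+v$, where $v$ is standard Gaussian in $\mathbb R^N$ and the bias vector satisfies $|A|^2=a^2N$, with $a>0$. The teacher is a unit vector $B$ orthogonal to $A$. Its field $b=B\cdot\xi$ is standard Gaussian, so the bias does not alter the task. The label $y\in[-1,1]$ depends on $\xi$ only through $b$, by a conditional law which does not depend on $N$. We assume the following.
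\begin{itemize}
\item[(A1)] For each $z$, $\P(y>z\,|\,b)$ is non-decreasing in $b$. Moreover $\gamma=\E[yb]>0$.
\item[(A2)] The mean label $\mu=\E y$ is positive.
\item[(A3)] There are $y_0,p_0>0$ such that $\P(y\le-y_0\,|\,b)\ge p_0$ for all $b$.
\end{itemize}
The basic example is the perceptron teacher $y={\rm sgn}(\lambda+b)$, with $\lambda>0$ and with each label flipped with probability $p_0\in(0,\frac12)$. The threshold $\lambda$ plays the role of the teacher-bias overlap in \cite{RHC}.

The student is the committee machine
\[
f(\xi)=\frac1K\sum_{k=1}^K(h_k)_+,\qquad h_k=J_k\cdot\xi,\qquad x_+=\max(x,0).
\]
The initial weights $J_k$ are independent centred Gaussian vectors with covariance $N^{-1}{\rm Id}$. At each step a fresh example is drawn, and
\begin{equation}
J_k\ \to\ J_k+\frac\eta N\,r\,\one_{h_k>0}\,\xi,\qquad r=y-f(\xi).
\label{rule}
\end{equation}
This is on-line gradient descent on $\frac12(y-f)^2$ in the mean-field normalisation. We say that unit $k$ \emph{fires} if $h_k>0$. A step at which some unit fires is an \emph{update}. Let $\omega_n$ be the correlation coefficient of $f(\xi)$ and $b$ on a fresh input, given the weights after $n$ steps. For fixed $\omega\in(0,1)$, the learning time is
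\[
T=\min\{n:\ \omega_n\ge\omega\}.
\]

The labels enter the result through the function
\[
\Lambda(u,s)=\E\,e^{-u(y-s)} .
\]
Let $0\le s<\mu$. As a function of $u$, $\Lambda$ is strictly convex, equals one and has negative slope at $u=0$, and diverges as $u\to\infty$. Hence $\Lambda(u,s)=1$ has a unique positive root $u=\kappa(s)$, which is continuous in $s$ and decreases to zero as $s\uparrow\mu$. We put
\[
\ell=\log N,\qquad \delta=\eta a^2,\qquad \kappa_0=\kappa(0),\qquad
I=\int_0^\mu\kappa(s)\,ds,\qquad K_c=\frac{\delta\ell}{I}.
\]
For labels $y=\pm1$, integration of the inverse function of $\kappa$ gives
\[
\kappa_0=\log\frac{1+\mu}{1-\mu},\qquad
I=-\int_0^{\kappa_0}\frac{\log(\cosh u-\mu\sinh u)}{u}\,du .
\]
We write `w.h.p.' for `with probability tending to one as $N\to\infty$'.

\begin{theorem}\label{main}
Assume (A1)--(A3). Fix $a$ and $\eta$ with $0<\delta<1$, and fix $\omega\in(0,1)$. Let $N\to\infty$ with $K/K_c\to\theta\in[0,\infty)$.
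\begin{itemize}
\item[(i)] If $\theta>1$, then $\log T/\log N\to1$ in probability.
\item[(ii)] If $0<\theta\le1$, then
\[
\frac{\log T}{\log^2N}\ \to\ \frac{\delta^2(1-\theta)^2}{2\kappa_0^2}\qquad\text{in probability.}
\]
If $\theta=0$, which includes every fixed width, the corresponding lower bound holds.
\item[(iii)] If $\theta>0$, there is $\rho>0$ with the following property. W.h.p., at most $k_*=\max(1,\lfloor\theta\rfloor)$ units fire at all but $N^{1-\rho}$ of the steps before $T$.
\end{itemize}
\end{theorem}

Throughout, $K=O(\ell)$ and $e^{KI/\delta}=N^{\theta+o(1)}$. The positive constants $c,C$ may change from line to line. They may depend on any fixed parameter, but not on $N$. Integer parts are omitted.

\section{From Microscopic Updates to a Scalar Process}

Write $\hat J=J/|J|$, and define
\[
S_k=J_k\cdot A,\qquad D_k=-S_k/|J_k|,\qquad D=\min_kD_k,\qquad g_k=\hat J_k\cdot v .
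\]
We call $D_k$ the depth of unit $k$, and $D$ the depth of the network. Since $h_k=|J_k|(g_k-D_k)$, unit $k$ fires with probability $\tail(D_k)$, where $\tail$ is the standard Gaussian tail. The probability of an update lies between $\tail(D)$ and $K\tail(D)$. A shift of the integration variable gives
\begin{equation}
\tail(x+z)\le e^{-xz-z^2/2}\,\tail(x)\qquad(z\ge0).
\label{gauss}
\end{equation}
When unit $k$ fires, rule (\ref{rule}) gives
\begin{equation}
S_k\ \to\ S_k+\delta\zeta r,\qquad \zeta=1+\hat A\cdot v/|A| .
\label{Srule}
\end{equation}

Let $U_k$ be the component of $J_k$ orthogonal to $A$ and $B$, and let $e_k$ be the initial value of $\hat U_k$. W.h.p.\ the initial weights satisfy, for all $j$ and $k$,
\[
|S_k|\le\sqrt\ell,\qquad
|J_k\cdot B|,\ \ |J_j\cdot J_k-\one_{j=k}|,\ \ |J_j\cdot e_k-\one_{j=k}|\ \le\ N^{-1/3}.
\]
We assume this from now on. We shall follow the process for at most $N^2$ updates, and only while
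\begin{equation}
\tfrac12\le|J_k|\le Q\ \ \text{for all }k,\qquad D\le C_0\ell,\qquad C_0=2\delta/\kappa_0,
\label{region}
\end{equation}
where $Q>1$ is a constant.

Call an update \emph{typical} if $|v|^2\le2N$ and $|e\cdot v|\le D_++4\sqrt\ell$ for every $e$ among $\hat A$, $B$, $\hat J_k$, $\hat U_k$ and $e_k$. By (\ref{gauss}), an update from a state in (\ref{region}) is atypical with conditional probability at most $N^{-7}$. So w.h.p.\ all the updates considered are typical. At a typical update $\zeta=1+O(\ell/\sqrt N)$, whence $\delta/2\le\delta\zeta\le1$, and
\begin{equation}
h_k\le(S_k)_++4Q\sqrt\ell,\qquad\quad |h_k-S_k|\le4Q\sqrt\ell\ \ \text{ if }S_k\ge0 .
\label{fields}
\end{equation}

As long as all updates are typical, we also have
\begin{equation}
-C\ell\le S_k\le K+4Q\sqrt\ell+1,\qquad |r|\le C\ell .
\label{apriori}
\end{equation}
Indeed, $S_k$ increases by at most one at a time, and only when $f<1$, which requires $h_k<K$. This gives the upper bound on $S_k$, and then (\ref{fields}) bounds $r$. A unit which fires has $S_k\ge-Q(D_++4\sqrt\ell)$, which gives the lower bound. It follows from (\ref{rule}) that
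\begin{equation}
J_k\cdot B,\ \ J_j\cdot e_k,\ \ J_j\cdot J_k\ \text{ and }\ |U_k|^2\ \text{ change by at most $C\ell^2/N$ per update.}
\label{slow}
\end{equation}

A deep unit sees only rare inputs. The labels of these inputs are nevertheless easy to control.

\begin{lemma}\label{labels}
Let $D_k\le C_0\ell$. If $|\hat J_k\cdot B|\le\ell^{-2}$, the law of $y$ given that $k$ fires is within $o(1)$ of its unconditional law in total variation. If $\hat J_k\cdot B\ge-\ell^{-2}$, then $\P(y>z\,|\,k\text{ fires})\ge\P(y>z)-o(1)$, uniformly in $z$.
\end{lemma}

\begin{proof}
Put $q=\hat J_k\cdot B$. Then $b=qg_k+\sqrt{1-q^2}\,g'$, with $g'$ standard Gaussian and independent of $g_k$. Given that $k$ fires, $|g_k|$ has mean $O(\ell)$. For $|q|\le\ell^{-2}$ the conditional law of $b$ is therefore within $O(1/\ell)$ of a standard Gaussian. For $q\ge0$, conditioning on $g_k>D_k$ increases $b$ stochastically, and (A1) applies.
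\end{proof}

We shall compare the $S_k$ with the \emph{reference chain} of width $H$,
\begin{equation}
X_{i+1}=X_i+\delta\Big(Y_i-\frac{(X_i)_+}{H}+\epsilon_N\Big).
\label{chain}
\end{equation}
Here $c\ell\le H\le C\ell$ and $|X_0|\le C\ell$, and $\epsilon_N\to0$ may have either sign. The $Y_i\in[-1,1]$ are independent, with a common law which converges to that of $y$ as $N\to\infty$.

The right-hand side of (\ref{chain}) is increasing in $X_i$ and in $Y_i$. Suppose that the successive conditional laws of a sequence of labels are stochastically above, or below, the law of $y$, up to an error $o(1)$ in the distribution function. Quantile coupling then provides $Y_i$ as above which bound the labels from the same side. A one-step comparison with (\ref{chain}) thus extends to whole paths. The next lemma is proved in Appendix \ref{app}.

\begin{lemma}\label{ref}
(a) For $0\le x\le C\ell$, the mean time taken by the reference chain to enter $(-\infty,-x]$ is at most $N^{o(1)}\exp[(HI+\kappa_0x)/\delta]$.

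(b) For every $I'<I$ there are $c,u,C>0$ such that, for large $N$, all $X_0\le0$ and all $x\le0$,
\[
\P(X_i\le x)\le e^{-ci+u(x-X_0)}+Ce^{-HI'/\delta}.
\]
\end{lemma}

Finally, we convert counts of updates into counts of steps by the following \emph{counting principle}. Suppose that steps are selected on the basis of the past, and that each selected step is an update of some given type with conditional probability at least $p$. If w.h.p.\ there are at most $Z\ge1$ updates of that type, then w.h.p.\ at most $\ell Z/p$ steps are selected. This follows from Markov's inequality, since the mean number of selected steps up to the $(Z+1)$th such update is at most $(Z+1)/p$.

\section{Trapping: the Lower Bounds}\label{lower}

Fix $0<\alpha<\frac14$ and take $Q=2$. By (\ref{slow}), as long as all updates are typical and no unit has fired more than $N^{1-\alpha}$ times,
\begin{equation}
|J_k\cdot B|\le N^{-\alpha/2},\qquad |J_j\cdot J_k-\one_{j=k}|\le N^{-\alpha/2}.
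\label{frozen}
\end{equation}
Put $p_k=\tail(D_k)$. Gaussian integration by parts gives $\E[fv]=K^{-1}\sum_kp_kJ_k$, and Bessel's inequality gives ${\rm Var}f\ge|\E[fv]|^2$. Hence (\ref{frozen}) implies
\[
|\omega_n|\le\frac{|\sum_kp_k\,J_k\cdot B|}{|\sum_kp_kJ_k|}\le\sqrt{2K}\,N^{-\alpha/2}\ \to\ 0 .
\]
If $D$ ever exceeds $C_0\ell$, then w.h.p.\ nothing fires in the next $N$ steps. So for every $\theta$ we have $T\ge N^{1-\alpha}$ w.h.p. This is the lower bound in part (i).

Now let $\theta<\theta'<1$, and take $\alpha$ so small that $\theta'+2\alpha<1$. Put
\[
H=\theta'K_c\ge K,\qquad x=\delta(1-\theta'-2\alpha)\ell/\kappa_0 .
\]
Call unit $k$ \emph{trapped} once $S_k-8\sqrt\ell\le-x$. Under (\ref{frozen}), a unit which is not trapped has $D_k\le C_0\ell$. Thus (\ref{region}) holds until all units are trapped.

When unit $k$ fires, the other units contribute non-negatively to $f$. By (\ref{fields}),
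\[
f\ \ge\ h_k/K\ \ge\ (S_k-8\sqrt\ell)_+/H .
\]
Observe $S_k-8\sqrt\ell$ at the firing times of unit $k$, until that unit is trapped or some unit has fired $N^{1-\alpha}$ times. By (\ref{Srule}), (\ref{apriori}) and Lemma \ref{labels}, this sequence lies below a reference chain of width $H$ started at zero. By Lemma \ref{ref}(a), that chain reaches $-x$ in mean time at most
\[
N^{o(1)}\exp[(HI+\kappa_0x)/\delta]=N^{1-2\alpha+o(1)} .
\]
By Markov's inequality and a union bound, w.h.p.\ all $K$ of these chains reach $-x$ in fewer than $\frac12N^{1-\alpha}$ steps. The first unit to fire $N^{1-\alpha}$ times must therefore have fired after being trapped.

A trapped unit has depth at least $(1-o(1))x$. So w.h.p.\ no trapped unit fires during the first $\exp[(1-\alpha)x^2/2]$ steps. Then (\ref{frozen}) holds throughout these steps, and
\[
\log T\ \ge\ (1-\alpha)\,\frac{\delta^2(1-\theta'-2\alpha)^2}{2\kappa_0^2}\,\ell^2\qquad\text{w.h.p.}
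\]
Letting $\theta'\downarrow\theta$ and $\alpha\downarrow0$ proves the lower bound in part (ii) for $0\le\theta<1$. For $\theta=1$ that bound is trivial.

\section{Revival: Solo Runs of a Single Unit}

From now on $\theta>0$. Fix $0<\alpha<\frac14\min(1,\theta)$. If $\theta>1$, require also that $\alpha<\theta-1$ and $\alpha<1-\theta/(k_*+1)$. Fix a large constant $t$, to be chosen in Section \ref{asym}, and put
\[
M=tN/\eta,\qquad Q_\perp^2=2+18k_*^2\eta t,\qquad Q^2=Q_\perp^2+\gamma^2t^2 .
\]
Let $\sigma$ be the first time at which one of the following has happened:
\begin{itemize}
\item some unit has fired $M$ times;
\item an update has been atypical;
\item the depth $D$ exceeds $C_0\ell$;
\item one of the following conditions fails:
\begin{equation}
1-\alpha\le|J_k|\le Q,\qquad \hat J_k\cdot B\ge-\ell^{-2},\qquad |\hat J_j-\hat J_k|\ge\frac1{2Q}\quad(j\ne k).
\label{geom}
\end{equation}
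\end{itemize}
There are at most $KM$ updates up to time $\sigma$, and all counts below refer to this period. We shall show that w.h.p.\ it is the first alternative which occurs, and that $T<\sigma$.

Put
\[
d=\sqrt{2(1+\alpha)\ell},\qquad
\beta=\begin{cases}\theta-\alpha,&\theta\le1,\\ 1+\alpha/2,&\theta>1.\end{cases}
\]
Thus $\beta<\theta$ and $\beta\le1+\alpha/2$. Call a state \emph{deep} if $D>d$. In a deep state every unit is likely to stay silent for more than $N^\beta$ steps. A unit which does wake may therefore have the network to itself for that long.

\begin{lemma}\label{solo}
W.h.p.\ at most $Z_1=\ell^CN^{(1-\beta)_+}$ updates are made from deep states.
\end{lemma}

\begin{proof}
Consider a deep state. Let $k$ be a unit of least depth, and let $S^0$ and $D^0$ be the current values of $S_k$ and $D$. A \emph{trial} consists of $\nu$ preliminary updates, where $\nu$ is a constant chosen below, followed by $N^\beta$ further updates. Write $S_k(i)$ for the value of $S_k$ after $i$ of these further updates. The trial fails, and ends, as soon as one of the following requirements is violated.
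\begin{enumerate}
\item Only unit $k$ fires.
\item Each preliminary update has $y>\mu/2$.
\item $S_k(i)\ge S^0+\delta\mu/4$ for $i<\ell^2$.
\item $S_k(i)>0$ for $i\ge\ell^2$.
\end{enumerate}
A trial which is completed, or is cut short by $\sigma$, is a success. We claim that success has conditional probability at least $\ell^{-C}$.

Since $K\ge c\ell$, (\ref{Srule}) and (\ref{fields}) show that an update at which only $k$ fires takes $S_k$ to at least
\begin{equation}
S_k+\delta\big(y-(S_k)_+/K-o(1)\big).
\label{solostep}
\end{equation}

\emph{The preliminary updates.} Each of these raises $S_k$ by an amount between $\delta\mu/4$ and $1$. So $k$ remains a unit of least depth, and $D_k\ge d-C$. If units $j$ and $k$ both fire, then $(\hat J_j+\hat J_k)\cdot v>2D_k$. By (\ref{geom}), $|\hat J_j+\hat J_k|^2\le4-1/(4Q^2)$. The probability that $k$ fires together with another unit is therefore at most $K\tail((1+c)D_k)=o(\tail(D_k))$. The probability of an update is at most $K\tail(D_k)$, and $\P(y>\mu/2)>0$. By Lemma \ref{labels}, each preliminary update meets requirements 1 and 2 with probability at least $c/K$.

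\emph{Interference by other units.} Until another unit fires, the probability that one does so is at most $K\tail(D^0)$ per step. For $i<\ell^2$, requirement 3 and (\ref{slow}) give $D_k\le D^0-c$. By (\ref{gauss}), the next update then involves another unit with probability at most $Ke^{-c\sqrt\ell}$. For $i\ge\ell^2$, unit $k$ fires with probability at least $\frac12$, and the corresponding bound is $2K\tail(d)\le2KN^{-1-\alpha}$. Hence requirement 1 fails after the preliminary updates with probability at most
\[
\ell^2Ke^{-c\sqrt\ell}+2KN^{\beta-1-\alpha}=o(1).
\]

\emph{The path of unit $k$.} The same bounds show that the law of $y$ given an update is within $o(1)$ of its law given that $k$ fires. By Lemma \ref{labels} and (\ref{solostep}), $S_k(i)$ lies above a reference chain of width $K$ for as long as the trial lasts. This chain starts at $S^0+\nu\delta\mu/4\le0$. Choose $I'<I$ with $\theta I'/I>\beta$. By Lemma \ref{ref}(b), the chain violates requirement 3 or 4 with probability at most
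\[
\sum_{i\ge0}e^{-ci-u(\nu-1)\delta\mu/4}+\sum_{i\ge\ell^2}e^{-ci+C\ell}+CN^\beta e^{-KI'/\delta}.
\]
The last two terms tend to zero, and we fix $\nu$ so that the first is below $\frac12$. Success then has probability at least $\frac14(c/K)^\nu\ge\ell^{-C}$, as claimed.

Now start a trial whenever the state is deep and no trial is in progress. There can be at most $1+KM/N^\beta$ successes, so the mean number of trials is at most $\ell^C(1+KM/N^\beta)$. Every update from a deep state belongs to a trial. By requirement 4, a trial contains at most $\nu+\ell^2+1$ such updates. Markov's inequality completes the proof.
\end{proof}

\section{Selection: Hebbian Growth of the Surviving Units}

Put
\[
L=\frac{\alpha\,\delta\,y_0}{6\log(1/p_0)}\,\ell .
\]
Call a unit \emph{high} if $S_k>L$, and \emph{low} otherwise. By (\ref{fields}), every high unit fires at every typical update. An update is \emph{low} if some low unit fires.

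\begin{lemma}\label{low}
W.h.p.\ there are at most $Z_2=N^\alpha Z_1$ low updates.
\end{lemma}

\begin{proof}
A step from a state which is not deep is an update with probability at least $\tail(d)\ge N^{-3/2}$. By the counting principle, w.h.p.\ there are at most $N^3$ such steps. By Lemma \ref{solo}, w.h.p.\ they form at most $Z_1+1$ intervals.

Fix a unit $k$, and consider the $N^3$ steps which follow the start of one of these intervals. Suppose that $k$ fires while low. Afterwards $S_k\le L+1$. Put $m=\lceil5L/(\delta y_0)\rceil$. By (A3), with conditional probability at least $p_0^m$ its next $m$ firings, or as many as occur, all have $y\le-y_0$. Since $f\ge0$, each of these lowers $S_k$ by at least $\delta y_0/2$, and $m$ of them leave $S_k\le-L$. The unit then fires with probability at most $e^{-L^2/2Q^2}$ per step. With probability at least $\frac12$ it does not fire again in the period considered.

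The mean number of low firings of unit $k$ in this period is therefore at most
\[
2(m+1)p_0^{-m}=N^{5\alpha/6+o(1)}.
\]
Sum over the units and over the first $Z_1+1$ intervals, and apply Markov's inequality. The updates from deep states add at most $Z_1$.
\end{proof}

Call a state \emph{crowded} if more than $k_*$ units are high. Call an update \emph{exceptional} if it is low, or if it is made from a crowded state.

\begin{lemma}\label{crowd}
There is $\rho\in(0,\frac14)$ such that w.h.p.\ at most $N^{1-\rho}$ updates are exceptional.
\end{lemma}

\begin{proof}
The updates which are not low form, w.h.p., at most $Z_2+1$ runs. During a run, all high units receive the same increment (\ref{Srule}), and no new unit becomes high. The updates from crowded states thus form an initial segment of the run.

Put $j=k_*+1$, and let $X+L$ be the $j$th largest of the $S_k$. The state is crowded exactly when $X>0$, and then (\ref{fields}) gives $f\ge jX/K$. In such a state an update has probability $1-o(1)$, so conditioning on it changes the law of $y$ by $o(1)$. During the segment, $X$ therefore lies below a reference chain of width $K/j$. By Lemma \ref{ref}(a) with $x=0$, the segment has mean length at most $N^{\theta/j+o(1)}$.

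By Markov's inequality, w.h.p.\ there are at most $Z_2N^{\theta/j+o(1)}$ exceptional updates. The resulting exponent of $N$ is $\alpha+\theta/j$ if $\theta>1$, and $1-\theta/2+2\alpha$ if $\theta\le1$. Both are less than one, by our choice of $\alpha$.
\end{proof}

At all other updates the network consists of at most $k_*$ linear units, and its output depends only weakly on the input. These units follow Hebb's rule.

\begin{lemma}\label{hebb}
Let $n_k$ be the number of times unit $k$ has fired, and put $t_k=\eta n_k/N$. W.h.p., uniformly in $j$ and $k$ and at all times up to and including $\sigma$,
\begin{gather*}
J_k\cdot B=\gamma t_k\big(1+O(1/\ell)\big)+O(\ell^2N^{-\rho}),\\
J_k\cdot e_j=\one_{j=k}+o(1),\qquad |U_k|^2\le Q_\perp^2-1+o(1).
\end{gather*}
In particular, (\ref{geom}) still holds at time $\sigma$.
\end{lemma}

\begin{proof}
Call a step \emph{eligible} for $k$ if it starts before $\sigma$, from a state which is not crowded and in which $k$ is high. Eligibility is decided before the example is drawn. A high unit fails to fire with probability at most $e^{-L^2/2Q^2}$. So w.h.p.\ unit $k$ fires at all its eligible steps, and there are at most $M$ of them.

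At an eligible step, put
\begin{equation}
F=\frac1K\sum_{j\ {\rm high}}S_j,\qquad w=\frac1K\sum_{j\ {\rm high}}J_j,\qquad \tilde r=y-F-w\cdot v .
\label{linear}
\end{equation}
By (\ref{apriori}), $0\le F\le2k_*$. Also $|w|\le k_*Q/K=O(1/\ell)$. Unless the update is exceptional, $r=\tilde r$ and $|r|\le3k_*$. Every firing of $k$ at a step which is not eligible is exceptional.

Let $e$ be a bounded vector which is orthogonal to $A$ and determined by the past. Then $\tilde r\,e\cdot v$ has bounded conditional variance, and its conditional mean is
\[
\gamma B\cdot e-w\cdot e=\gamma B\cdot e+O(1/\ell).
\]
Consider the partial sums of $(\eta/N)\tilde r\,e\cdot v$ over the first $M$ eligible steps. By Doob's inequality, they stay within $N^{-1/4}$ of the sums of their conditional means, except with probability $O(N^{-1/2})$. We use this for all $k$ with $e=B$, $e=e_j$ and $e=U_k$, which makes $O(K^2)$ cases.

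By Lemma \ref{crowd}, (\ref{slow}) and typicality, the exceptional updates contribute $O(\ell^2N^{-\rho})$ both to these sums and to the true increments. The number of eligible steps differs from $n_k$ by at most $N^{1-\rho}$. This proves the first two estimates.

For the third, a firing increases $|U_k|^2$ by at most
\[
\frac{2\eta}{N}\,r\,U_k\cdot v+\frac{\eta^2}{N^2}\,r^2|v|^2 .
\]
The first terms sum to $o(1)$, because $B\cdot U_k=0$. The second terms sum to at most $18k_*^2\eta t+o(1)$.

It remains to check (\ref{geom}). We have
\[
|J_k|^2=|U_k|^2+(J_k\cdot B)^2+S_k^2/|A|^2\le Q^2-1+o(1),\qquad |J_k|\ge J_k\cdot e_k=1-o(1).
\]
Moreover $J_k\cdot B\ge-C\ell^2N^{-\rho}$, and $(\hat J_k-\hat J_j)\cdot e_k\ge1/Q-o(1)$ for $j\neq k$.
\end{proof}

\section{Asymptotics of the Learning Time}\label{asym}

We now bound the greatest depth reached, deduce a bound on $\sigma$, and show that $T<\sigma$.

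\medskip\noindent\emph{Entrance to the deep states.} At a typical update, let $k$ be the unit with the largest field. Then $f\le h_k$. Since $\delta\zeta\le1$, the new value of $S_k$ is at least $S_k-1-h_k=-1-|J_k|g_k$. By (\ref{slow}), the new depth $D'$ of the network satisfies
\begin{equation}
D'\le\max_j\,(g_j)_++3 .
\label{entry}
\end{equation}
The initial state is not deep. Let $D_{\rm in}$ be the greatest depth at which a sojourn in the deep states begins, with $D_{\rm in}=d$ if there is no such sojourn. Typicality and (\ref{entry}) give $D_{\rm in}\le d+4\sqrt\ell+3$.

\medskip\noindent\emph{Depth reached in a sojourn.} In a deep state, let $k$ be a unit of least depth. We have $f\le Q\max_j(g_j-D)_+$, and (\ref{gauss}) gives
\[
\P\big(\max_jg_j>D+z\ \big|\ k\text{ fires}\big)\le Ke^{-dz}.
\]
Since $\log K=o(d)$, it follows that $\E[e^{Cf}\,|\,k\text{ fires}]=1+o(1)$ for each fixed $C$.

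If $k$ fires at a typical update, then $D'\le D-\delta(y-f)/|J_k|+o(1)$. Put $u_0=(1-\alpha)^2\kappa_0$. By (\ref{geom}), $u_0/|J_k|$ lies in a fixed compact subset of $(0,\kappa_0)$. Lemma \ref{labels} therefore gives, for large $N$,
\[
\E\big[e^{u_0(D'-D)/\delta}\,\one_{\rm typical}\ \big|\ k\text{ fires}\big]\le\Lambda(u_0/|J_k|,0)+o(1)<1 .
\]
If $k$ does not fire, then $D'\le D$. Thus $e^{u_0D/\delta}$, set to zero after an atypical update, is a supermartingale during each sojourn. The probability that a sojourn exceeds its initial depth by $z$ is at most $e^{-u_0z/\delta}$. By Lemma \ref{solo} there are w.h.p.\ at most $Z_1+1$ sojourns, so
\begin{equation}
D_{\max}:=\max_{n\le\sigma}D\ \le\ D_{\rm in}+\frac{\delta}{u_0}\log(\ell Z_1)\qquad\text{w.h.p.}
\label{dmax}
\end{equation}
The right-hand side is less than $C_0\ell$, because $u_0>\kappa_0/2$. Together with Lemma \ref{hebb}, this excludes the last three alternatives in the definition of $\sigma$. Hence w.h.p.\ some unit has fired $M$ times at time $\sigma$.

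\medskip\noindent\emph{The case $\theta\le1$.} Here (\ref{dmax}) gives
\[
D_{\max}\le\frac{\delta(1-\theta+\alpha)}{(1-\alpha)^2\kappa_0}\,\ell+O(\sqrt\ell).
\]
There are at most $KM$ updates. By the counting principle, w.h.p.
\begin{equation}
\log\sigma\le\Big(\frac{\delta^2(1-\theta+\alpha)^2}{2(1-\alpha)^4\kappa_0^2}+o(1)\Big)\ell^2 .
\label{sub}
\end{equation}

\medskip\noindent\emph{The case $\theta>1$.} Now $Z_1=\ell^C$ and $Z_2=N^{\alpha+o(1)}$. By the counting principle, w.h.p.\ at most $2\ell KM$ steps start from states with $D\le0$. Every update from a state with $D>0$ is low. So w.h.p.\ at most $\ell Z_2/\tail(d)=N^{1+2\alpha+o(1)}$ steps start from states with $0<D\le d$.

On the first $N^{1+3\alpha}$ steps from states which are not deep, w.h.p.\ all the $g_j$ are at most $\sqrt{2(1+4\alpha)\ell}$. By (\ref{entry}) and (\ref{dmax}), w.h.p.\ $D_{\max}\le\sqrt{2(1+5\alpha)\ell}$. One more use of the counting principle gives
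\begin{equation}
\sigma\le2\ell KM+\frac{\ell Z_2}{\tail\big(\sqrt{2(1+5\alpha)\ell}\,\big)}\le N^{1+7\alpha}\qquad\text{w.h.p.}
\label{super}
\end{equation}

\medskip\noindent\emph{Correlation with the teacher.} Let $k$ be a unit which has fired $M$ times at time $\sigma$. By Lemma \ref{crowd} and the counting principle, w.h.p.\ at most $\ell N^{1-\rho/2}=o(M)$ steps start from a state in which some low unit has firing probability above $N^{-\rho/2}$. Among the last $M/2$ firings of $k$ there is therefore one which is not exceptional, and which starts from a state in which every low unit has firing probability at most $N^{-\rho/2}$. Consider this state, which occurs at a time $n<\sigma$.

By (\ref{gauss}), each low unit has $\E(h_j)_+^2\le2Q^2N^{-\rho/2}$, and each high unit has $\E(-h_j)_+^2\le2Q^2\tail(L/Q)$. In the notation of (\ref{linear}),
\[
\|f-F-w\cdot v\|_{L^2}\le CN^{-\rho/4}.
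\]
At most $k_*$ units are high, and one of them is $k$, with $t_k\ge t/2-o(1)$. By Lemma \ref{hebb}, the vector $Kw$ has component at least $\gamma t/2-o(1)$ along $B$. Its component orthogonal to $B$ has length at most $k_*Q_\perp$. In particular $|w|\ge c/\ell$, so the error just displayed is negligible, and
\[
\omega_n\ \ge\ \Big[1+\frac{4k_*^2\,(2+18k_*^2\eta t)}{\gamma^2t^2}\Big]^{-1/2}-o(1).
\]
We choose $t$ so large that the first term exceeds $\omega$. Then $T<\sigma$ w.h.p.

Since $\alpha$ may be taken arbitrarily small, (\ref{sub}) and (\ref{super}) match the lower bounds of Section \ref{lower}. This proves parts (i) and (ii) of Theorem \ref{main}. Part (iii) follows from Lemma \ref{crowd}, because at most $k_*$ units fire at an update which is not exceptional. \hfill$\square$

\section{Discussion}

For the perceptron of \cite{RHC}, the fluctuations of the bias overlap leave the time scale of learning unchanged. For the ReLU committee of Theorem \ref{main}, their large deviations decide whether the learning time is nearly linear or superpolynomial. The critical width depends on the teacher only through the marginal law of the label. For binary labels $I\sim\mu^2$ as $\mu\to0$, so nearly balanced classes require about $\eta a^2\mu^{-2}\log N$ units.

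The extra units are not needed to represent the teacher direction, and almost all of them are silent at a typical update. They matter because of the normalisation. In terms of $J_k/K$, a unit left on its own is a single neuron with learning rate $\eta/K$ and a small initial weight. By losing units, a wide network lowers its own effective learning rate. The critical width is the point at which the last unit becomes stable enough to learn.

The theorem has several limitations. It concerns the correlation $\omega_n$, which ignores the scale of the output. For the perceptron teacher, a correlation near one means that a suitable threshold on $f$ reproduces almost all of the noise-free decisions. However, the variation of $f$ is still only of order $1/K$ at the time found in the proof, and we have not analysed the later decay of the mean squared error. The upper bounds require $K$ to be of order $\log N$, and at $\theta=1$ we obtain only $\log T=o(\log^2N)$. The proof also uses Gaussian inputs, the label noise in (A3), and the positivity of the output weights. With output weights of both signs, two large fields can cancel in $f$, and the comparison with the reference chain breaks down. It remains open whether such networks have the same critical width.

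\appendix
\section{Analysis of the Reference Chain}\label{app}

Here we prove Lemma \ref{ref}. The chain decreases whenever $X_i\ge2H$. Hence $X_i\le C_1H$ for a constant $C_1>1$, and its increments are bounded by a constant. Extend $\kappa$ continuously by putting $\kappa(s)=\kappa_0$ for $s<0$ and $\kappa(s)=0$ for $s\ge\mu$.

Given a positive, bounded and uniformly continuous function $\psi$, define the decreasing function
\[
V(x)=\exp\Big[-\frac H\delta\int_0^{x/H}\psi(s)\,ds\Big].
\]
Since the increments are bounded and $H\to\infty$, we have, uniformly in $s=x/H\le C_1$,
\begin{equation}
\E[V(X_{i+1})\,|\,X_i=x]=V(x)\,\big[\Lambda(\psi(s),s_+)+o(1)\big].
\label{drift}
\end{equation}

\medskip\noindent\emph{Part (a).} Take $\psi=\kappa+\epsilon$, with $\epsilon>0$. Then $\Lambda(\psi(s),s_+)>1$ for all $s$. For $s<\mu$ this follows from the definition of $\kappa$, and for $s\ge\mu$ from Jensen's inequality, which is strict because $y$ is not constant. The expression is continuous in $s$ and constant for $s\le0$. So for large $N$ the bracket in (\ref{drift}) is at least $1+c$.

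Let $\tau$ be the entrance time of $(-\infty,-x]$. We may assume that $X_0>-x$. Summing (\ref{drift}) up to $\min(\tau,n)$ gives
\[
c\,V(C_1H)\,\E\min(\tau,n)\ \le\ \E V(X_{\min(\tau,n)})\ \le\ V(-x-C).
\]
Letting $n\to\infty$, we obtain
\[
\E\tau\le C\exp\Big[\frac{(\kappa_0+\epsilon)x+H(I+C_1\epsilon)}{\delta}\Big].
\]
Since $x$ and $H$ are $O(\ell)$, and $\epsilon$ is arbitrary, this proves (a).

\medskip\noindent\emph{Part (b).} Choose $0<\epsilon<\mu$ such that $(1-\epsilon)\int_0^{\mu-\epsilon}\kappa(s)\,ds\ge I'$, and take
\[
\psi(s)=(1-\epsilon)\,\kappa\big(\min(s,\mu-\epsilon)\big).
\]
For $s\le\mu-\epsilon$ the bracket in (\ref{drift}) is at most $e^{-c}$. For $s>\mu-\epsilon$ we have $X_{i+1}\ge H(\mu-\epsilon)-C$, and hence $V(X_{i+1})\le Ce^{-HI'/\delta}$. Therefore
\[
\E V(X_{i+1})\le e^{-c}\,\E V(X_i)+Ce^{-HI'/\delta},
\]
and by iteration $\E V(X_i)\le e^{-ci}V(X_0)+Ce^{-HI'/\delta}$. For $x\le0$ we have $V(x)=e^{-ux}\ge1$, with $u=(1-\epsilon)\kappa_0/\delta$. Markov's inequality $\P(X_i\le x)\le\E V(X_i)/V(x)$ now gives (b). \hfill$\square$

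\end{document}
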